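# Local Polyak Step Sizes for Non-smooth Distributed Optimization: Optimal Rates Without Waiting for Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a network can minimize a sum of convex Lipschitz losses when its nodes hold different data, compute at different speeds and communicate with different delays. We give an asynchronous local subgradient method, together with a lower bound for every network and every randomized algorithm. The two bounds agree up to a universal constant on all trees, and up to $O(\sqrt{\log N})$ on all networks with $N$ nodes. For federated learning with $n$ clients, step times $h_m$ and latencies $\tau_m$, the optimal time to reach a small relative accuracy $\varepsilon$ is
$$\Theta\Big(\big(\tfrac1n\textstyle\sum_m\sqrt{h_m}\big)^2\varepsilon^{-2}+\big(\tfrac1n\sum_m\tau_m\big)\varepsilon^{-1}\Big).$$
Earlier communication-optimal methods depend on the slowest node and link instead of these averages. Under interpolation, Polyak step sizes attain our rate without knowing the Lipschitz constant or the distance to a solution. Without interpolation, a tuned constant step attains it, and the safeguarded Polyak step attains it up to a neighborhood.

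## 1 Introduction

The stochastic Polyak step size (Loizou et al., 2021) computes a learning rate from the sampled loss. Oikonomou and Loizou (2025) introduced a safeguarded version for non-smooth problems, analyzed it on one machine, and named Local SGD and federated optimization as a next step. Their one-step inequality suits that setting. Under interpolation, it shows that a Polyak step satisfies the descent guarantee of *every* constant step size at once. Nodes running at different speeds therefore need not agree on a learning rate. What is missing is a way of communicating that preserves this property and never makes fast nodes wait.

**Problem Setup.** Nodes $m=1,\dots,N$, with $N\ge2$, have weights $p_m\ge0$ summing to one. A server without data has weight zero. The nodes minimize
$$f(x)=\sum_m p_mf_m(x),\qquad f_m(x)=\mathbb E_i[f_{m,i}(x)],\qquad x\in\mathbb R^d.$$
Each $f_{m,i}$ is convex, $G$-Lipschitz and bounded below by $\ell^*_{m,i}$. No similarity between the $f_m$ is assumed. All nodes start from $x^0$, and $x^*$ is a minimizer with $\|x^0-x^*\|\le D$. *Interpolation* means $f_{m,i}(x^*)=\ell^*_{m,i}$ for all $m,i$.

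Node $m$ makes one oracle call at a time. A call takes time $h_m>0$ and returns the value and a subgradient of a freshly sampled $f_{m,i}$. A message between the two nodes of a pair $e$ takes time $\tau_e\in(0,\infty]$, where $\infty$ means that there is no link. Other computation is free. At a deadline $H$, node $m$ outputs $\hat x_m$, and
$$\mathrm{Err}=\mathbb E\sum_mp_mf(\hat x_m)-f(x^*).$$

Two kinds of quantity describe the hardware. The *computation term* is
$$Q=\sum_mp_m\min\{1,\sqrt{h_m/H}\}.$$
For a map $\phi$ from the nodes to a Euclidean space and $e=\{m,m'\}$, write $\|\nabla_e\phi\|=\|\phi_m-\phi_{m'}\|$. The *spread* of the network is
$$S=\sup\Big\{\sum_{m,m'}p_mp_{m'}\|\phi_m-\phi_{m'}\|\ :\ \|\nabla_e\phi\|\le\min\{1,\tau_e/H\}\text{ for all }e\Big\}.$$
Let $S_1\le S$ be the same supremum over real-valued maps. The spread is at most the mean shortest-path latency divided by $H$.

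**Prior Non-smooth Distributed Results.** Scaman et al. (2018) and Lan et al. (2020) showed that $O(1/\varepsilon)$ communication rounds and $O(1/\varepsilon^2)$ subgradients per node suffice. Scaman et al. also proved that the dependence on the spectral gap $\rho$ is optimal on a worst-case graph with identical nodes. These methods are synchronous and use tuned parameters.

| Work | Step size | $\mathrm{Err}/(GD)$ at time $H$ |
|---|---|---|
| Oikonomou and Loizou (2025), one machine | Polyak, under interpolation | $O(\sqrt{h/H})$ |
| Scaman et al. (2018) | Tuned | $O\big(\sqrt{h_{\max}/H}+\tau_{\max}/(\sqrt\rho H)\big)$ |
| **Theorem 3.1** | Tuned, or Polyak under interpolation | $O(Q+S)$ |
| **Theorem 3.3**, every network | Any algorithm | $\Omega(Q+S_1)$ |

*Table 1: Guarantees for convex Lipschitz losses. Here $\tau_{\max}$ is the largest latency of a link in use.*

**Limitations and our remedy.** Suppose that one of $n$ clients has $h_m=n^2$ and $\tau_m=n$, while the others have $h_m=\tau_m=1$. The synchronous guarantee requires time of order $n^2/\varepsilon^2$ to reach error $\varepsilon GD$. Dropping the slow client can leave an error of order $GD/n$. Our method needs time $O(1/\varepsilon^2)$.

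### 1.1 Main Contributions

**⋄ An asynchronous local method.** Reflected Local SSM, a local version of the stochastic subgradient method (SSM), has error $O(GD(Q+S))$ on every network.

**⋄ A lower bound for every network.** No randomized algorithm has worst-case error below $cGD(Q+S_1)$, even with exact oracles, interpolation and unlimited message sizes. This determines the minimax error of federated and hierarchical optimization for every choice of speeds and latencies.

**⋄ Polyak steps with optimal communication.** On identical nodes, the single-machine guarantee for $T$ safeguarded Polyak steps is preserved with $\sqrt{T/\rho}$ exchanges per link. The nodes need not know $G$, $D$, $N$ or $\rho$.

## 2 Reflected Local Polyak Steps

**Ports and slots.** Node $m$ has a *link port* for each pair $e\ni m$. It also has a *worker port*, which connects it to its own subgradient method. Port $j$ has a weight $c_j$ and divides $[0,H)$ into $R_j$ equal slots, numbered from zero. Set
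$$K_m=\max\{1,\lfloor\sqrt{H/h_m}\rfloor\},\qquad R_e=\max\{1,\lfloor H/\tau_e\rfloor\},\qquad\kappa=\sum_m\frac{p_m}{K_m}.$$
Choose link weights $w_e\ge0$ with $\sum_ew_e\le1$. The worker port has $(R_j,c_j)=(K_m,p_m)$. Both ports of $e$ have $(R_j,c_j)=(R_e,\kappa w_eR_e)$.

**Reflected Local SSM.** During slot $r$, port $j$ holds an incoming vector $b_j^r$, with $b_j^0=b_j^1=x^0$. Let $b_j(s)$ denote the vector held at time $s$, and set $z_m^0=x^0$.

1. *Mix.* The model of node $m$ is $y_m(s)=\sum_jc_jb_j(s)/\sum_jc_j$, with sums over its ports. If all its port weights vanish, take $y_m=x^0$.
2. *Reflect.* When slot $r$ of port $j$ ends, let $y_j^r$ be the average of $y_m$ over that slot, and set $a_j^r=2y_j^r-b_j^r$.
3. *Send.* A link port sends $a_j^r$ to the opposite port $j'$, which sets $b_{j'}^{r+2}=a_j^r$.
4. *Take local steps.* A worker port performs, for $t=rK_m+1,\dots,(r+1)K_m$,
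$$x_m^t=\frac{K_mz_m^{t-1}+a_j^r}{K_m+1},\qquad z_m^t=x_m^t-\gamma_tg^t,\qquad g^t\in\partial f_{m,i}(x_m^t).$$
It then sets $b_j^{r+2}=\frac2{K_m}\sum_tx_m^t-a_j^r$, with the sum over these $K_m$ steps.
5. *Output* the time average $\bar y_m=\frac1H\int_0^Hy_m(s)\,ds$.

Steps 3 and 4 are executed only when $r+2<R_j$. They then fit inside slot $r+1$, because $\tau_e\le H/R_e$ and $K_mh_m\le H/K_m$. A link carries one vector per slot in each direction, and a pair without a link sends nothing. The schedule remains valid if $h_m$ and $\tau_e$ are only upper bounds on the actual times.

**Step sizes.** We use the rules of Oikonomou and Loizou (2025) and Garrigos et al. (2023), respectively:
$$\gamma_t=\frac{f_{m,i}(x_m^t)-\ell^*_{m,i}}{\max\{\|g^t\|^2,M\}}\quad(\mathrm{SPS}_{safe}),\qquad\gamma_t=\frac{[f_{m,i}(x_m^t)-f_{m,i}(x^*)]_+}{\|g^t\|^2}\quad(\mathrm{SPS}^*),$$
with $0/0=0$. Under interpolation, $\mathrm{SPS}^*$ is $\mathrm{SPS}_{safe}$ with $M=0$ and has no parameter.

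### 2.1 Connections with Splitting and Wave Variables

Reflection about an average is the Peaceman–Rachford step, used for federated optimization by Pathak and Wainwright (2020). Reflected signals also stay stable under delay. This is the scattering principle of Anderson and Spong (1989), which Hatanaka et al. (2018) used to prove asymptotic convergence in delayed distributed optimization.

We use the same mechanism quantitatively. Reflections and delays do not increase a weighted sum of squared distances to $x^*$. Moreover, the vectors left in a link at the deadline record the *accumulated* disagreement between its endpoints. This gives a disagreement of order $1/R_e$ between time averages, with no momentum.

## 3 Convergence Analysis

We state the results here and prove them in Appendix B.

**Variance and connectivity measures.** Let $\bar G=\max\{G,\sqrt M\}$ and $\sigma_m^4=\mathbb E_i[(f_{m,i}(x^*)-\ell^*_{m,i})^2]$. Put $\mathcal E(\phi)=\sum_ew_eR_e^2\|\nabla_e\phi\|^2$. Let $\Lambda$ be the smallest constant such that every Euclidean map $\phi$ satisfies
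$$\sum_{m,m'}p_mp_{m'}\|\phi_m-\phi_{m'}\|\le\Lambda\sqrt{\mathcal E(\phi)}.\tag{1}$$

### 3.1 Upper Bounds

**Theorem 3.1.** Run Reflected Local SSM with link weights for which $\Lambda<\infty$.

(a) With $\mathrm{SPS}_{safe}$ and any $M>0$,
$$\mathrm{Err}\le\bar G(\kappa+\Lambda)\Bigg(4D+2\sqrt{\frac{\sum_mp_mK_m\sigma_m^4}{\kappa M}}\Bigg).$$

(b) With $\mathrm{SPS}^*$, or with the constant steps $\gamma_t=\eta/K_m$ where $\eta=\frac{\kappa D}{G(\kappa+\Lambda)}$,
$$\mathrm{Err}\le4GD(\kappa+\Lambda).$$

Neither part assumes interpolation. The next proposition expresses the bounds in terms of the hardware.

**Proposition 3.2.**

(i) We have $\kappa\le2Q$, and there are link weights, independent of the losses, with $\Lambda\le2S$.

(ii) On every network, $S\le3\sqrt{\ln N}\,S_1$.

(iii) Suppose the links form a tree. Let $o$ be a centroid, meaning a node whose removal leaves branches of weight at most $1/2$. Let $\bar r=\sum_mp_m\min\{1,\mathrm{dist}(o,m)/H\}$, where dist is shortest-path latency. Then $\bar r/4\le S_1\le S\le2\bar r$.

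### 3.2 Lower Bound and Optimality

**Theorem 3.3.** There is a universal constant $c>0$ with the following property. Fix any network, weights, step times, deadline and $G,D>0$. In every sufficiently large dimension, each randomized algorithm has
$$\mathrm{Err}\ge c\,GD\,(Q+S_1)$$
on some interpolated problem with a single loss per node.

Separate hard instances for the different speed classes would have to share the distance budget $D$, and would not give the full sums in $Q$ and $S_1$. We instead let all nodes test one hidden sequence of directions, each at its own resolution.

**Corollary 3.4 (Minimax error).** The dimension-free minimax error lies between $cGD(Q+S_1)$ and $8GD(Q+S)$. These bounds match within $O(\sqrt{\log N})$ on every network and within a universal constant on every tree. For a server and $n\ge2$ equally weighted clients with latencies $\tau_m$, the minimax error is
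$$\Theta\Bigg(\frac{GD}n\sum_{m=1}^n\min\Big\{1,\ \sqrt{\frac{h_m}H}+\frac{\tau_m}H\Big\}\Bigg).$$
The same statements hold on interpolated problems, where Polyak steps attain the upper bound without knowing $G$ or $D$.

This follows from the three preceding results, since the server is a centroid of the star. Solving for $H$ gives the time complexity in the abstract.

### 3.3 Identical Nodes

**Corollary 3.5.** Let $p_m=1/N$, $K_m=\sqrt T$, and $R_e=R$ on all links. Let $W$ be a symmetric doubly stochastic mixing matrix on the graph, with $\rho=1-\lambda_2(W)>0$. Take $w_e=2W_e/N$ and put $\sigma^4=\frac1N\sum_m\sigma_m^4$. Then $\mathrm{SPS}_{safe}$ gives
$$\mathrm{Err}\le\Big(1+\frac{\sqrt T}{R\sqrt\rho}\Big)\Big(\frac{4\bar GD}{\sqrt T}+\frac{2\bar G\sigma^2}{\sqrt M}\Big).$$
If the losses are instead convex, $L$-smooth and interpolated, then $M=0$ gives
$$\mathrm{Err}\le20LD^2\max\Big\{\frac1T,\ \frac1{\rho R^2}\Big\}.$$

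The last factor in the first bound is the guarantee of Oikonomou and Loizou (2025), up to constants. The second bound is an accelerated rate in the number of exchanges. The algorithm uses only the ratios $2W_eR/\sqrt T$ of link to worker weights, so it needs neither $N$ nor $\rho$.

## 4 Conclusion and Future Directions

The cost of non-smooth federated optimization is the average of the clients' individual costs, and local Polyak steps attain it under interpolation.

Several questions remain. On general networks we do not close the gap between $S_1$ and $S$. The schedule uses a common clock, the deadline and bounds on the delays. Without interpolation, our exact guarantees need either a tuned step or the values $f_{m,i}(x^*)$. Finally, the lower bound concerns high dimensions, and the method has not been evaluated numerically.

# Supplementary Material

## A Further Related Work

Our timing model follows Tyurin and Richtárik (2024). Their optimality results for heterogeneous data concern smooth non-convex problems and involve the slowest node and the network diameter. Even et al. (2021) treat heterogeneous delays for smooth, strongly convex objectives.

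Mukherjee et al. (2024) analyze local Polyak steps on smooth losses. Wang et al. (2026) give an adaptive federated method that also covers non-smooth objectives, and Novoselov et al. (2026) study federated minimax rates under interpolation. These three works use synchronous rounds.

The quantity $S_1$ is a first-moment version of the spread constant of Alon et al. (1998). Proposition 3.2(i) adapts the duality of Sun et al. (2006). Our lower bound builds on the staircase function of Nemirovski (1994), the alternating chains of Arjevani and Shamir (2015), and random rotations as in Woodworth et al. (2018). Its new elements are the sharing of one chain across all time scales and Lemma B.3.

## B Proofs

### B.1 Proof of Theorem 3.1

Write $|v|=\|v-x^*\|$. For the analysis, carry out Steps 3 and 4 for every $r<R_j$, using fresh samples. The additional steps do not affect the outputs. Define
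$$\bar x_m=\frac1{K_m^2}\sum_{t=1}^{K_m^2}x_m^t,\qquad\Pi_m=\sum_{t=1}^{K_m^2}\big(|x_m^t|^2-|z_m^t|^2\big).$$

**Lemma B.1.** For any step sizes,
$$\sum_m\frac{p_m}{K_m}\Big(2\Pi_m+K_m^2\|\bar x_m-\bar y_m\|^2\Big)+\kappa\,\mathcal E(\bar y)\le10\kappa D^2.\tag{2}$$

*Proof.* For port $j$, put $U_j=\sum_{r<R_j}(|a_j^r|^2-|b_j^r|^2)$ and $\beta_j=(b_j^{R_j}+b_j^{R_j+1})/2$. Telescoping and convexity give
$$\sum_{r<R_j}(b_j^{r+2}-b_j^r)=2(\beta_j-x^0),\qquad\sum_{r<R_j}\big(|b_j^{r+2}|^2-|b_j^r|^2\big)\ge2|\beta_j|^2-2D^2.\tag{3}$$
Every port of node $m$ also satisfies $2R_j\bar y_m=\sum_{r<R_j}(a_j^r+b_j^r)$.

*Nodes.* Since $y_m(s)$ is a weighted mean, the ports of $m$ satisfy
$$\sum_jc_j|2y_m(s)-b_j(s)|^2=\sum_jc_j|b_j(s)|^2.$$
Average over time, apply Jensen's inequality within each slot, and sum over nodes. This gives
$$\sum_j\frac{c_j}{R_j}U_j\le0.\tag{4}$$

*Links.* Let $j,j'$ be the ports of $e=\{m,m'\}$. Step 3 and (3) give $R_e(\bar y_m-\bar y_{m'})=\beta_{j'}-\beta_j$. Hence
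$$U_j+U_{j'}\ge2|\beta_j|^2+2|\beta_{j'}|^2-4D^2\ge R_e^2\|\nabla_e\bar y\|^2-4D^2.$$

*Workers.* Drop the subscripts. Step 4 gives $K(z^{t-1}-x^t)=x^t-a^r$, so
$$|z^{t-1}|^2-|x^t|^2\ge\frac2K\langle x^t-a^r,x^t-x^*\rangle=\frac{|2x^t-a^r|^2-|a^r|^2}{2K}.$$
Summing over $t$ and applying Jensen's inequality for each $r$ yields
$$D^2\ge\Pi+\frac12\sum_{r<K}\big(|b^{r+2}|^2-|a^r|^2\big).$$
Also $2K\bar x=\sum_{r<K}(a^r+b^{r+2})$, so $K(\bar x-\bar y)=\beta-x^0$. By (3) and $\|\beta-x^0\|^2\le2|\beta|^2+2D^2$,
$$U\ge2\Pi+2|\beta|^2-4D^2\ge2\Pi+K^2\|\bar x-\bar y\|^2-6D^2.$$
Substituting the link and worker bounds into (4) proves (2). ∎

We now bound $\Pi_m$. Let $\xi_t=f_{m,i}(x_m^t)-f_{m,i}(x^*)$. By convexity,
$$|x_m^t|^2-|z_m^t|^2\ge2\gamma_t\xi_t-\gamma_t^2\|g^t\|^2.\tag{5}$$
For $\mathrm{SPS}_{safe}$, write $\gamma_t=(\xi_t+s_t)/A_t$, with $s_t=f_{m,i}(x^*)-\ell^*_{m,i}$ and $A_t=\max\{\|g^t\|^2,M\}$. As in Oikonomou and Loizou (2025), the right side of (5) is at least
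$$(\xi_t^2-s_t^2)/A_t\ge\xi_t^2/\bar G^2-s_t^2/M.$$
For $\mathrm{SPS}^*$ it is at least $[\xi_t]_+^2/G^2$.

Apply $[\xi]_+^2/\bar G^2\ge2\theta\xi-\theta^2\bar G^2$ with $\theta=\eta/K_m$, and let $\Delta_m=\mathbb Ef_m(\bar x_m)-f_m(x^*)$. Fresh sampling and Jensen's inequality give
$$\mathbb E\Pi_m\ge2\eta K_m\Delta_m-\eta^2\bar G^2-K_m^2\sigma_m^4/M.\tag{6}$$
For $\mathrm{SPS}_{safe}$, (6) holds for every $\eta>0$. For $\mathrm{SPS}^*$, it holds for every $\eta>0$ with $\bar G=G$ and without the last term. For the constant steps, (5) gives this latter form for the chosen $\eta$.

Lipschitz continuity and (1) imply
$$\mathrm{Err}\le\sum_mp_m\big(\Delta_m+G\,\mathbb E\|\bar x_m-\bar y_m\|\big)+G\Lambda\,\mathbb E\sqrt{\mathcal E(\bar y)}.$$
Multiply by $4\eta$, and use
$$4\eta G\|v\|\le K_m\|v\|^2+\frac{4\eta^2G^2}{K_m},\qquad4\eta G\Lambda\sqrt{\mathcal E}\le\kappa\mathcal E+\frac{4\eta^2G^2\Lambda^2}\kappa.$$
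Together with (2) and (6), this gives
$$4\eta\,\mathrm{Err}\le10\kappa D^2+2\nu+\frac{6\eta^2\bar G^2(\kappa+\Lambda)^2}\kappa,$$
where $\nu=\sum_mp_mK_m\sigma_m^4/M$ in case (a) and $\nu=0$ in case (b).

In case (a), optimizing over $\eta$ gives $\mathrm{Err}\le\bar G(\kappa+\Lambda)\sqrt{15D^2+3\nu/\kappa}$, which implies the claim. In case (b), substitute the stated value of $\eta$. ∎

### B.2 Proof of Proposition 3.2

(i) Rounding gives $\kappa\le2Q$ and $1/R_e\le2\min\{1,\tau_e/H\}$. If one node has all the weight, then $\Lambda=0$.

Otherwise, let $\mathcal C$ be the set of vectors $(R_e^2\|\nabla_e\phi\|^2)_e$, taken over maps for which the left side of (1) is at least one. This set is convex. Indeed, the map $\sqrt\alpha\,\phi\oplus\sqrt{1-\alpha}\,\phi'$ averages squared distances, and the square root is concave.

By the definition of $S$, the set $\mathcal C$ misses the open orthant $\{q:q_e<(2S)^{-2}\text{ for all }e\}$. A separating hyperplane has a nonnegative normal, which we normalize to a probability vector $w$. Then $\sum_ew_eq_e\ge(2S)^{-2}$ on $\mathcal C$. By homogeneity, $\Lambda\le2S$.

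(ii) Let $\phi$ be admissible for $S$, and put $\psi_m=\langle g,\phi_m\rangle$ for a standard Gaussian vector $g$. Then
$$\sum_{m,m'}p_mp_{m'}|\psi_m-\psi_{m'}|\le S_1\max_e\frac{|\nabla_e\psi|}{\min\{1,\tau_e/H\}}.$$
The left side has expectation $\sqrt{2/\pi}\sum p_mp_{m'}\|\phi_m-\phi_{m'}\|$. The maximum is over the absolute values of fewer than $N^2/2$ centered Gaussians of variance at most one. Its expectation is therefore at most $2\sqrt{\ln N}$.

(iii) Let $r_m=\min\{1,\mathrm{dist}(o,m)/H\}$. Admissible maps satisfy $\|\phi_m-\phi_o\|\le r_m$, so $S\le2\bar r$.

Conversely, give each branch an independent random sign and set $\phi_m=\pm r_m/2$. This map is admissible. If $m'$ lies outside the branch of $m$, then $\mathbb E|\phi_m-\phi_{m'}|\ge r_m/2$. Such nodes have total weight at least $1/2$, so $S_1\ge\bar r/4$. ∎

### B.3 Proof of Theorem 3.3

By scaling and translation, take $G=D=1$ and $x^0=0$.

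#### B.3.1 Preliminary Lemmas

Fix a large power of two $J$ and a small $\epsilon>0$. A *profile* is a function $u$ on $[-1,1]$ that equals one on $[-1,0]$ and is constant on each interval $((l-1)/J,l/J]$, $1\le l\le J$. Norms of functions are $L^2$ norms, and $u_I$ is the mean of $u$ on an interval $I$. For $\zeta\in\{0,1/J,\dots,1\}$, call $u$ *small beyond $\zeta$* if $|u|\le\epsilon$ on $(\zeta,1]$.

We give each node a convex, nonnegative, 1-Lipschitz functional $F_m$ on profiles, with $F_m(\mathbf 1)=0$. We say that $F_m$ has *reach* $\Gamma_m$ if, for each $\zeta$, there are a grid point $\Gamma_m(\zeta)\ge\zeta$ and a convex functional $F_m^\zeta$ such that:

- $F_m^\zeta$ depends only on the restriction of $u$ to $[-1,\Gamma_m(\zeta)]$;
- $F_m^\zeta=F_m$ in a neighborhood of every profile that is small beyond $\zeta$.

A *route* is a sequence of nodes $m_1,\dots,m_k$, with repetitions allowed. Its duration is $\sum_ah_{m_a}+\sum_{a<k}\mathrm{dist}(m_a,m_{a+1})$. Its progress is $\Gamma_{m_k}\circ\dots\circ\Gamma_{m_1}(0)$.

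**Lemma B.2.** Suppose every route of duration at most $H$ has progress at most $1/2$. Let $B$ be the infimum of $\sum_mp_mF_m(u)$ over profiles that are small beyond $1/2$. For all large $d$, every algorithm has $\mathrm{Err}\ge B/4$ on some interpolated problem with one loss per node.

*Proof.* Draw uniformly random orthonormal vectors $v_1,\dots,v_J\in\mathbb R^d$. Let $u_x$ be the profile with value $\sqrt J\langle v_l,x\rangle$ on the $l$-th interval. Then $\|u_x-u_{x'}\|\le\|x-x'\|$. Define
$$f_m(x)=\max\{F_m(u_x)/2,\ \|x\|-1\}.$$
These losses are convex, nonnegative and 1-Lipschitz. They vanish at the unit vector $x^*=J^{-1/2}\sum_lv_l$. Since $F_m(u_x)\le\|x\|+1$, we have $f_m(x)=\|x\|-1$ when $\|x\|>3$. The oracle returns the subgradient of least norm.

Let $P_m(t)$ be the largest progress of a route whose duration plus $\mathrm{dist}(m_k,m)$ is at most $t$, or zero if there is none. This deterministic function is nondecreasing and satisfies
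$$P_m(t)\le P_{m'}(t+\tau_{\{m,m'\}}),\qquad\Gamma_m(P_m(t))\le P_m(t+h_m),\qquad P_m(H)\le\tfrac12.\tag{7}$$

Consider a simulated run. A query of norm at most 3, issued by node $m$ at time $t$, is answered with $F_m^{P_m(t)}$ in place of $F_m$. Larger queries are answered using $\|x\|-1$. Use (7) and induct on time, in increments of the smallest step time or latency. It follows that the history of node $m$ up to time $t$ is determined by the algorithm's random seed and the vectors $v_l$ with $l\le JP_m(t)$.

Fix $l$, a node $m$, and either the index of one of its queries or its output. Replace that vector by zero unless it has norm at most 3 and is produced while $JP_m(t)<l$. The resulting vector $x$ is determined by the seed and $v_1,\dots,v_{l-1}$. Given these, $v_l$ is uniform on the unit sphere of the orthogonal complement of $v_1,\dots,v_{l-1}$. Hence
$$\mathbb P\big(\sqrt J\,|\langle v_l,x\rangle|>\epsilon\big)\le\frac{9J}{(d-J)\epsilon^2}.$$

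There are at most $\sum_m(2+H/h_m)$ queries and outputs. For large $d$, a union bound shows that, with probability at least $1/2$, each one of norm at most 3 has a profile that is small beyond the corresponding $P_m(t)$. On this event all simulated answers are true answers, so the real and simulated runs coincide.

An output of norm at most 3 then has $f(\hat x_m)\ge B/2$. A larger output has $f(\hat x_m)>2$, and $B\le1$. Averaging over the $v_l$ completes the proof. ∎

The second lemma splits a fixed function into pieces that vanish on prescribed grids. Let $\chi$ be the piecewise linear function on $[-1,1]$ with values $0,1,1,0$ at $-1,0,\frac12,1$. Then $\|\chi\|=1$ and $\|\chi'\|=\sqrt3$.

**Lemma B.3.** Let $q_1,\dots,q_k>0$ and $\theta_1,\dots,\theta_k\in(0,1]$, with $\theta_{j+1}\le\theta_j/8$. Put $Z=\sum_jq_j\theta_j$. There are $j_*\le k$ and Lipschitz functions $\psi_0,\dots,\psi_{j_*}$, vanishing at $\pm1$ and summing to $Z\chi/8$, such that:

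- for $1\le j\le j_*$, $\psi_j$ vanishes on $\theta_j\mathbb Z$ and $\|\psi_j'\|\le4q_j$;
- $\psi_0$ vanishes on $\theta_{j_*}(\mathbb Z+\frac12)$ and $\|\psi_0'\|\le4q_{j_*}$.

*Proof.* Let $\lambda_j(s)=2\min_{z\in\mathbb Z}|s/\theta_j-z|\in[0,1]$. Starting from $\chi_1=Z\chi/8$, define
$$\alpha_j=\min\{1,q_j\theta_j/\|\chi_j\|\},\qquad\psi_j=\alpha_j\lambda_j\chi_j,\qquad\chi_{j+1}=\chi_j-\psi_j.$$

We claim that $\chi_j\ne0$ and $\theta_j\|\chi_j'\|\le2\|\chi_j\|$. This holds for $j=1$. Suppose it holds for $j$. The function $\lambda_j-\frac12$ has an antiderivative bounded by $\theta_j/16$. Integration by parts gives
$$\Big|\int(\lambda_j-\tfrac12)\chi_j^2\Big|\le\frac{\theta_j}8\|\chi_j\|\|\chi_j'\|\le\frac14\|\chi_j\|^2.$$
Thus both $\int\lambda_j\chi_j^2$ and $\int(1-\lambda_j)\chi_j^2$ are at least $\|\chi_j\|^2/4$.

Now $\langle\chi_{j+1},\chi_j\rangle\ge\int(1-\lambda_j)\chi_j^2$ and $(1-\alpha_j\lambda_j)^2\le1-\alpha_j\lambda_j$. Therefore
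$$\tfrac14\|\chi_j\|\le\|\chi_{j+1}\|\le(1-\alpha_j/8)\|\chi_j\|.\tag{8}$$
The product rule and $|\lambda_j'|=2/\theta_j$ give
$$\|\psi_j'\|\le4\alpha_j\|\chi_j\|/\theta_j\le4q_j,\qquad\|\chi_{j+1}'\|\le4\|\chi_j\|/\theta_j.\tag{9}$$
Hence $\theta_{j+1}\|\chi_{j+1}'\|\le\frac12\|\chi_j\|\le2\|\chi_{j+1}\|$, which proves the claim.

If every $\alpha_j$ were less than one, (8) would give $0<\|\chi_{k+1}\|\le Z/8-\sum_jq_j\theta_j/8=0$. So there is a first index $j_*$ with $\alpha_{j_*}=1$. Take $\psi_0=\chi_{j_*+1}=(1-\lambda_{j_*})\chi_{j_*}$. It vanishes on the shifted grid. Its derivative bound follows from (9) and $\|\chi_{j_*}\|\le q_{j_*}\theta_{j_*}$. ∎

In both constructions below, $J$ is chosen so that all interval endpoints are multiples of $1/J$.

#### B.3.2 The Computation Term

Let $k_m$ be the smallest power of two that is at least $4\max\{1,H/h_m\}$. Divide $[0,1]$ into equal consecutive intervals $I_1,\dots,I_{k_m}$, and set
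$$F_m(u)=\frac1{\sqrt{k_m}}\max_{1\le b\le k_m}\Big[1-u_{I_b}-\frac b{2k_m}\Big]_+.$$
This functional is convex, nonnegative and 1-Lipschitz, and it vanishes at $\mathbf 1$.

Take $\epsilon<\min_m1/(4k_m)$. If $u$ is small beyond $\zeta$, the affine term of the first interval contained in $[\zeta,1]$ strictly exceeds all later terms. We may delete those terms and let $\Gamma_m(\zeta)$ be the right endpoint of that interval, or one if there is no such interval. Thus
$$\Gamma_m(\zeta)\le\zeta+2/k_m\le\zeta+h_m/(2H).$$
Every route of duration at most $H$ therefore has progress at most $1/2$.

If $u$ is small beyond $1/2$, the last interval gives $F_m(u)\ge1/(4\sqrt{k_m})$ for all $m$ simultaneously. Since $k_m\le8\max\{1,H/h_m\}$, Lemma B.2 applies with $B\ge Q/12$.

#### B.3.3 The Communication Term

Assume $S_1>0$, and let $\phi$ attain $S_1$. Shift $\phi$ so that zero is a weighted median. Then $|\phi_m|\le1$ and $S_1\le2\sum_mp_m|\phi_m|$. After changing sign if necessary, $\sum_mp_m[\phi_m]_+\ge S_1/4$. The set $A_0=\{m:\phi_m\le0\}$ has weight $q_0\ge1/2$.

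**Groups.** Divide the other nodes into shells $\{m:2^{-a-1}<\phi_m\le2^{-a}\}$, $a\ge0$. Keep the residue class of $a$ modulo 3 that contributes most to $\sum_mp_m[\phi_m]_+$. List its shells of positive weight as $A_1,\dots,A_k$, in increasing order of $a$. Let $q_j$ be the weight of $A_j$, and set $\theta_j=2^{-a-3}$ for that shell. Then $\theta_{j+1}\le\theta_j/8$ and
$$Z=\sum_{j\ge1}q_j\theta_j\ge S_1/96.$$

Apply Lemma B.3. For $1\le j\le j_*$, let $\mathcal I_j$ be the partition of $[-1,1]$ by the grid $\theta_j\mathbb Z$. Put $\theta_0=\theta_{j_*}$, and let $\mathcal I_0$ be the partition by $\theta_0(\mathbb Z+\frac12)$. For $m\in A_j$ with $0\le j\le j_*$, set
$$F_m(u)=\Big(\sum_{I\in\mathcal I_j}\big[\|u-u_I\|_{L^2(I)}-2\epsilon\big]_+^2\Big)^{1/2}.$$
All other nodes receive $F_m=0$, with $\Gamma_m$ the identity. Each $F_m$ is convex, nonnegative and 1-Lipschitz, and it vanishes at $\mathbf 1$.

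**Progress.** If $u$ is small beyond $\zeta$, every term with $I\subset[\zeta,1]$ vanishes near $u$. For $m\in A_j$, we may thus take $\Gamma_m(\zeta)$ to be the first endpoint of $\mathcal I_j$ that is at least $\zeta$. This map is the same throughout $A_j$, is idempotent, and adds at most $\theta_j$.

Consider a route of duration at most $H$, and delete its nodes outside $A_0,\dots,A_{j_*}$. A maximal run of consecutive nodes in $A_j$ adds at most $\theta_j$ to the progress. In particular, the first run adds at most $1/8$.

The separation of the shells shows that moving between distinct groups $A_j$ and $A_{j'}$ changes $\phi$ by at least $3\max\{\theta_j,\theta_{j'}\}$. Since $|\phi_m-\phi_{m'}|\le\mathrm{dist}(m,m')/H$, these changes total at most one. The progress is therefore at most $\frac18+\frac13<\frac12$.

**Error.** Let $u$ be small beyond $1/2$. Then $\int u\chi'=1-u_{[1/2,1]}\ge1-\epsilon$. Put
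$$O_j=\Big(\sum_{I\in\mathcal I_j}\|u-u_I\|_{L^2(I)}^2\Big)^{1/2}.$$
The function $\psi_j'$ integrates to zero on each $I\in\mathcal I_j$. By Cauchy–Schwarz and $q_{j_*}\le q_0$,
$$\frac{(1-\epsilon)Z}8\le\sum_{j=0}^{j_*}\int u\psi_j'\le\sum_{j=0}^{j_*}\|\psi_j'\|\,O_j\le4\sum_{j=0}^{j_*}q_jO_j.$$
For $m\in A_j$ we have $F_m(u)\ge O_j-2\epsilon\sqrt{|\mathcal I_j|}$. For sufficiently small $\epsilon$, Lemma B.2 thus applies with $B\ge Z/64\ge S_1/6144$.

Taking the harder of the two constructions proves Theorem 3.3. ∎

### B.4 Proof of Corollary 3.5

We have $\sum_ew_e\le1$. With $\bar\phi$ the mean of $\phi$, the definition of $\rho$ gives
$$\frac1{N^2}\sum_{m,m'}\|\phi_m-\phi_{m'}\|^2=\frac2N\sum_m\|\phi_m-\bar\phi\|^2\le\frac{\mathcal E(\phi)}{\rho R^2}.\tag{10}$$
Hence $\Lambda\le1/(R\sqrt\rho)$. The first claim is Theorem 3.1(a) with $\kappa=1/\sqrt T$.

For the second claim, shift the losses so that $\ell^*_{m,i}=0$. Smoothness gives $\|g^t\|^2\le2L\xi_t$, so (5) yields $2\,\mathbb E\Pi_m\ge T\,\mathbb Ef_m(\bar x_m)/L$. Lemma B.1 does not use Lipschitz continuity, and it now gives
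$$\frac TN\sum_m\mathbb E\big[f_m(\bar x_m)+L\|\bar x_m-\bar y_m\|^2\big]+L\,\mathbb E\,\mathcal E(\bar y)\le10LD^2.$$
Since $\sqrt{f_m}$ is $\sqrt{L/2}$-Lipschitz,
$$f_m(\bar y_{m'})\le2\big(f_m(\bar x_m)+L\|\bar x_m-\bar y_m\|^2+L\|\bar y_m-\bar y_{m'}\|^2\big).$$
Average over $m,m'$ and apply (10). ∎
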